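# Globally Convergent Sequential Hot-Starts for Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson, Kirches, and Wächter solve a quadratic program (QP) by repeated hot-starts of an active-set solver on a reference QP with fixed, inexact matrices. They prove local convergence at nondegenerate solutions and doubt that global convergence is attainable while the solver remains a black box. This paper gives a variant that converges R-linearly from any starting point for every feasible strictly convex QP, provided that both constraint matrices have full row rank. The reference matrices stay unchanged and need not be close to the true ones, and the solution may be degenerate. The method needs one factorization of the positive definite reference Hessian, a lower bound on the true Hessian relative to it, and a solver that returns multipliers or an infeasibility certificate.

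Given bounds on the problem constants, an accelerated version takes $O(((1+\zeta)^2\sqrt\kappa+\delta^2/\sigma^2)\log(1/\varepsilon))$ hot-starts and matrix-vector products. Here $\kappa$ compares the Hessians, $\sigma$ is a dual growth constant, and $\zeta,\delta$ measure the error in the constraint matrix ($\delta$ can carry a factor of the dimension). The dependence on $\kappa$ is optimal for deterministic methods in high dimension.

**Keywords:** quadratic programming – hot starts – iterative refinement – global convergence – degeneracy – complexity

## 1 Introduction

The problem to be solved is

$$\min_{d\in\mathbb R^n}\ \tfrac12d^TWd+g^Td\quad\text{s.t.}\quad Ad+c=0,\quad d\ge\ell,\tag{1}$$

where $W$ and $A\in\mathbb R^{m\times n}$ are accessible only through products with $W$, $A$, and $A^T$. Also available is a solver for the reference QP

$$\min_{x\in\mathbb R^n}\ \tfrac12x^T\widetilde Wx+\tilde g^Tx\quad\text{s.t.}\quad \widetilde Ax+\tilde c=0,\quad x\ge\tilde\ell .\tag{2}$$

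A *hot-start* solves (2) for new vectors $\tilde g,\tilde c,\tilde\ell$. The matrices never change, so the solver can keep its factorizations.

This setting is due to Johnson, Kirches, and Wächter [9]. Their main result, Theorem 2, shows that their method iQP converges from points sufficiently close to the solution. It assumes strict complementarity, linear independence of the active constraints for both $A$ and $\widetilde A$, and feasibility of all subproblems, and it states no rate. They regard a globally convergent variant as "difficult or impossible" unless the active set is managed explicitly.

This paper constructs such a variant. Two changes are made to the vectors in the refinement subproblem of [9]: the gradient is capped, and the bounds are relaxed. The returned multipliers then serve as a search direction for a dual function. The solver's active set is never inspected. The results, which concern exact arithmetic, rest on the following assumptions.

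**Assumptions 1**

i) *QP (1) is feasible, $W$ and $\widetilde W$ are symmetric positive definite, and $A$ and $\widetilde A$ have full row rank.*

ii) *A Cholesky factorization of $\widetilde W$ and a number $a>0$ with $W\succeq a\widetilde W$ are available.*

iii) *If (2) is feasible, the solver returns its solution and some optimal multipliers. Otherwise it returns a Farkas certificate, that is, a vector $\lambda$ with $\widetilde A^T\lambda\ge0$ and $\lambda^T(\widetilde A\tilde\ell+\tilde c)>0$.*

Theorem 1 proves global R-linear convergence for every choice of the algorithm's parameters, with an explicit rate. For suitably tuned parameters, its contraction factor tends to zero with the mismatch between (1) and (2), even at degenerate solutions. Theorem 2 gives an accelerated rate when bounds on the problem constants are known.

### 1.1 Motivation

Sequences of similar QPs occur in model-predictive control and in sequential quadratic programming (SQP). The schemes of [3, 13] freeze the constraint Jacobian in such sequences. Their convergence theory is local and requires a regular solution and a small Jacobian error. Scaled iterative refinement [15] also changes only vector data, but it corrects rounding errors rather than a mismatch of matrices.

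Global convergence is known for other kinds of subproblems. First-order methods for QP converge linearly [11] and could serve as a fallback for iQP, but their guarantee does not improve as the reference becomes accurate. Methods for saddle-point problems under similarity [2] do improve, but they solve subproblems with a proximal term in both primal and dual variables. The convergence theorem for nonlinear forward-backward splitting [7] likewise requires a strongly monotone kernel. Stabilized SQP [16] treats degeneracy through a dual proximal term as well. Such a term changes the matrix that the solver has factorized. QP (2) has no such term, so it may be infeasible and its multipliers may jump arbitrarily far.

Several ideas used here have precedents. Fischer [5] perturbs the constraints of SQP subproblems to obtain local convergence with nonunique multipliers. Confining a subproblem to a small simplex around the iterate is in the spirit of the local linear optimization oracle of Garber and Hazan [6]. The accelerated recursion is that of [1, 14], with a conditional-gradient error term as in [10]. What is new is that the unmodified QP (2) can realize such a localization, and that its cost is governed by the mismatch of the matrices.

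**Structure of the Article.** Section 2 interprets a hot-start as a step for a dual function. Sections 3 and 4 treat the basic and the accelerated method. Section 5 gives an example on which iQP breaks down and a lower bound. Section 6 concludes.

**Notation.** We write $\|v\|_M^2=v^TMv$ for $M\succeq0$, and $\|v\|_*=\|v\|_{\widetilde W^{-1}}$. For $v\in\mathbb R^n$, let $\operatorname{av}(v)=\mathbf 1^Tv/n$ and $\|v\|_{\rm av}=\|v\|_1/n$. Minima and maxima of vectors are componentwise. Constants in $O(\cdot)$ are absolute.

## 2 Hot-Starts as Dual Steps

Replacing $\widetilde W$ by $a\widetilde W$ only rescales $\tilde g$ and the multipliers in (2). We may therefore assume

$$\widetilde W\preceq W\preceq\kappa\widetilde W$$

for some $\kappa\ge1$. Put $G=W-\widetilde W\succeq0$.

### 2.1 A Dual Function Without $W^{-1}$

For $y=(w,\lambda,\mu)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^n$ define

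$$d(y)=-\widetilde W^{-1}(Gw+g+A^T\lambda-\mu),\qquad \Psi(y)=\tfrac12\|d(y)\|_{\widetilde W}^2+\tfrac12\|w\|_G^2-c^T\lambda-\ell^T\mu .$$

The function $\Psi$ is a convex quadratic. With $d=d(y)$ and $p=(p^w,p^\lambda,p^\mu)$, its gradient and its Hessian $H$ satisfy

$$\nabla\Psi(y)=\big(G(w-d),\,-(Ad+c),\,d-\ell\big),\qquad \|p\|_H^2=\|Gp^w+A^Tp^\lambda-p^\mu\|_*^2+\|p^w\|_G^2 .$$

Both can be evaluated with a constant number of matrix-vector products and solves with $\widetilde W$.

Let $d_*$ solve (1), let $(\lambda_*,\mu_*)$ be any optimal multipliers, and put $y_*=(d_*,\lambda_*,\mu_*)$. The optimality conditions give $d(y_*)=d_*$ and $\nabla\Psi(y_*)=(0,0,d_*-\ell)$. Hence, for $\mu\ge0$,

$$\gamma(y):=\Psi(y)-\Psi(y_*)=\tfrac12\|y-y_*\|_H^2+(d_*-\ell)^T\mu\ \ge\ \tfrac12\|d(y)-d_*\|_{\widetilde W}^2+\tfrac12\|w-d_*\|_G^2 .\tag{3}$$

Thus $y_*$ minimizes $\Psi$ over $\mu\ge0$, and the gap $\gamma$ bounds the primal error.

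Since $Wd_*+g+A^T\lambda-\mu=-\widetilde W(d(y)-d_*)-G(w-d_*)$, the Cauchy–Schwarz inequality yields

$$\gamma(y)\ge\gamma_D(\lambda,\mu):=\tfrac12\|Wd_*+g+A^T\lambda-\mu\|_{W^{-1}}^2+(d_*-\ell)^T\mu .$$

Here $\gamma_D$ is the suboptimality in the ordinary Lagrangian dual of (1). Its zeros with $\mu\ge0$ form the polyhedron of optimal multipliers. Let $M_*$ be the projection of this polyhedron onto the $\mu$-space.

By Hoffman's theorem [8], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Fix a number $U_0>0$ that bounds the initial gap. On $\{\mu\ge0,\ \gamma_D\le U_0\}$, the violation is at most a constant times $\sqrt{\gamma_D}$. So there is $\sigma>0$ with

$$\gamma_D(\lambda,\mu)\ge\sigma^2\operatorname{dist}_\infty(\mu,M_*)^2\qquad\text{whenever }\mu\ge0,\ \gamma_D(\lambda,\mu)\le U_0 .$$

The constant $\sigma$ depends only on (1) and $U_0$. Consequently, if $\mu\ge0$ and $\gamma=\gamma(y)\le U_0$, we can choose $y_*$ so that $e=y_*-y$ satisfies

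$$\|e^\mu\|_\infty\le\sqrt\gamma/\sigma,\qquad \|e\|_H^2\le2\gamma,\qquad \nabla\Psi(y)^Te=-\gamma-\tfrac12\|e\|_H^2 .\tag{4}$$

### 2.2 Measuring the Mismatch

Let $\zeta,\delta\ge0$ be numbers such that, for all $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^n$,

$$\|(A-\widetilde A)^T\lambda\|_*\le\zeta\min\{\|A^T\lambda-\mu\|_*,\ \|\widetilde A^T\lambda-\mu\|_*\}+\delta\|\mu\|_{\rm av}.\tag{5}$$

Such numbers exist. By the triangle inequality one may take

$$\zeta=\max_{\lambda\ne0}\frac{\|(A-\widetilde A)^T\lambda\|_*}{\min\{\|A^T\lambda\|_*,\|\widetilde A^T\lambda\|_*\}},\qquad \delta=\zeta\,n\max_i\big((\widetilde W^{-1})_{ii}\big)^{1/2}.$$

Both tend to zero as $\widetilde A\to A$. Neither involves submatrices of $A$ or $\widetilde A$, so degeneracy does not affect them.

For a parameter $t\ge1$, the reference counterpart of $H$ is defined by

$$\|p\|_{\widetilde H}^2=\|\widetilde A^Tp^\lambda-p^\mu\|_*^2+t\|p^w\|_G^2 .$$

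**Lemma 1** *Let $K=1+\zeta+\sqrt{(\kappa-1)/t}$ and $L=\sqrt t+\sqrt{\kappa-1}+\zeta(1+\sqrt{\kappa-1})$. Then $1\le K\le L$, and for all $p$,*

$$\|p\|_H\le K\|p\|_{\widetilde H}+\delta\|p^\mu\|_{\rm av},\qquad \|p\|_{\widetilde H}\le L\|p\|_H+\delta\|p^\mu\|_{\rm av}.\tag{6}$$

*If $t=\kappa$, then $K\le2+\zeta$ and $L\le2(1+\zeta)\sqrt\kappa$.*

**Proof.** Put $R=\|Gp^w\|_*+\|(A-\widetilde A)^Tp^\lambda\|_*$. The triangle inequality gives $\|p\|_H\le\|p\|_{\widetilde H}+R$ and $\|p\|_{\widetilde H}\le\sqrt t\,\|p\|_H+R$. The first term of $R$ is at most $\sqrt{\kappa-1}\,\|p^w\|_G$. For the second, apply (5) with

$$\|\widetilde A^Tp^\lambda-p^\mu\|_*\le\|p\|_{\widetilde H}\qquad\text{or}\qquad\|A^Tp^\lambda-p^\mu\|_*\le(1+\sqrt{\kappa-1})\|p\|_H,$$

respectively. This proves (6). The bounds on $K$ and $L$ are immediate. $\square$

The terms with $\delta$ cannot be dropped in general, because $H$ and $\widetilde H$ have different null spaces. The algorithms must therefore control $\|p^\mu\|_{\rm av}$.

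### 2.3 The Subproblem

Given $y$ with $d=d(y)$, a vector $u\ge0$, and a number $\eta>0$, consider the following instance of (2):

$$\min_x\ \tfrac12x^T\widetilde Wx+u^Tx\quad\text{s.t.}\quad\widetilde Ax+(Ad+c)=0,\quad d+x\ge\ell-\tfrac\eta n\mathbf 1 .\tag{7}$$

If $w=d$, then $\mu=g+Wd+A^T\lambda$. In that case the choice $u=\mu$, $\eta=0$ gives the refinement QP (20) of [9]. We associate with (7) the model problem

$$\min_p\ \mathcal M(p):=\nabla\Psi(y)^Tp+\tfrac12\|p\|_{\widetilde H}^2+\eta\operatorname{av}(p^\mu)\quad\text{s.t.}\quad p^\mu\ge-u .\tag{8}$$

**Lemma 2** *One hot-start for (7) yields one of the following.*

i) *A minimizer $p$ of (8).*

ii) *A ray, that is, a vector $p$ with $p^\mu\ge0$, $p^\mu\ne0$, $\|p\|_{\widetilde H}=0$, and $\nabla\Psi(y)^Tp+\eta\operatorname{av}(p^\mu)<0$. In this case (8) is unbounded.*

**Proof.** If (7) is feasible, the solver returns $x$, $p^\lambda$, and $\nu\ge0$ with $\widetilde Wx+u+\widetilde A^Tp^\lambda-\nu=0$. Put $p^w=(d-w)/t$ and $p^\mu=\nu-u$. Then $x=-\widetilde W^{-1}(\widetilde A^Tp^\lambda-p^\mu)$, and

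$$\nabla\mathcal M(p)=\big(0,\ -\widetilde Ax-Ad-c,\ d+x-\ell+\tfrac\eta n\mathbf 1\big).$$

The second block vanishes. The third is nonnegative and complementary to $\nu=p^\mu+u$. Hence $p$ solves (8).

If (7) is infeasible, let $p^\lambda$ be the certificate and put $p=(0,p^\lambda,\widetilde A^Tp^\lambda)$. The two certificate inequalities are the two inequalities in ii). Moreover $p^\mu\neq0$, because $\widetilde A$ has full row rank. $\square$

## 3 Capped Iterative Refinement

The cap $u=\min\{\mu,\Delta\mathbf 1\}$ prevents any bound multiplier from falling by more than $\Delta$. For every $p$ feasible in (8) it follows that

$$\operatorname{av}(p^\mu)\ge\|p^\mu\|_{\rm av}-2\Delta .\tag{9}$$

The linear term $\eta\operatorname{av}(p^\mu)$ therefore penalizes the norm $\|p^\mu\|_{\rm av}$. It takes the place of the missing proximal term.

**Algorithm 1** (capped refinement)

Given: $y_0$ with $\mu_0\ge0$, and parameters $\Delta_0>0$, $\beta>0$, $\theta\in(0,\frac12]$, $t\ge1$. For $k=0,1,2,\dots$:

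1. Solve (7) at $y_k$ with $u=\min\{\mu_k,\Delta_k\mathbf 1\}$ and $\eta=\beta\Delta_k$. Let $p$ be the vector from Lemma 2.
2. If $p$ is a minimizer, set $\pi_k=-\mathcal M(p)$ and $I=[0,1]$. If $p$ is a ray, set $\pi_k=\infty$ and $I=[0,\infty)$.
3. Let $\alpha_k$ minimize $\Psi(y_k+\alpha p)$ over $\alpha\in I$, and set $y_{k+1}=y_k+\alpha_kp$.
4. If $\pi_k>16\beta\Delta_k^2/\theta^2$, set $\Delta_{k+1}=2\Delta_k$ (an *expanding* iteration). Otherwise set $\Delta_{k+1}=\theta\Delta_k$ (a *shrinking* iteration).

The line search has a closed form. All iterates satisfy $\mu_k\ge0$, and $\gamma_k:=\gamma(y_k)$ is nonincreasing. Write $d_k=d(y_k)$, and define

$$c_1=\frac{\beta}{8(K^2+\delta^2/\beta)},\qquad T=\frac{17\beta}{\theta^2}+\delta^2,\qquad c_2=T\Big(2L^2+\frac T{\sigma^2}\Big),\qquad\Gamma=\frac{c_2}{\theta^2c_1}.$$

**Lemma 3** *Suppose that Assumptions 1 hold and $\gamma_0\le U_0$. In an expanding iteration, $\gamma_{k+1}\le\gamma_k-c_1\Delta_k^2$. In a shrinking iteration, $\gamma_k\le c_2\Delta_k^2$.*

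**Proof.** We omit the index $k$ and put $S=-\nabla\Psi(y)^Tp$.

Suppose that $p$ is a ray. Then $S>\beta\Delta\|p^\mu\|_{\rm av}>0$, and $\|p\|_H\le\delta\|p^\mu\|_{\rm av}$ by (6). Since $\Psi$ is bounded below on $\mu\ge0$, we have $\|p\|_H>0$. The line search gains

$$\frac{S^2}{2\|p\|_H^2}\ge\frac{\beta^2\Delta^2}{2\delta^2}\ge c_1\Delta^2 .$$

Suppose next that $p$ is a minimizer. Then $\pi\ge0$, and (9) gives

$$S\ge\pi+\tfrac12\|p\|_{\widetilde H}^2+\beta\Delta\|p^\mu\|_{\rm av}-2\beta\Delta^2 .\tag{10}$$

If the iteration is expanding, then $\pi>64\beta\Delta^2$. Hence $S\ge32\beta\Delta^2$, $\|p\|_{\widetilde H}^2\le2S$, and $\|p^\mu\|_{\rm av}\le S/(\beta\Delta)$. By (6),

$$\|p\|_H^2\le4K^2S+\frac{2\delta^2S^2}{\beta^2\Delta^2}.$$

The line search therefore gains at least

$$\min\Big\{\frac S2,\frac{S^2}{2\|p\|_H^2}\Big\}\ge\min\Big\{\frac{S}{16K^2},\frac{\beta^2\Delta^2}{8\delta^2}\Big\}\ge c_1\Delta^2 .$$

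Finally, let the iteration be shrinking, with $\gamma>0$. Take $e$ from (4) and put $s=\min\{1/(2L^2),\,\sigma\Delta/\sqrt\gamma\}$. Then $\|se^\mu\|_\infty\le\Delta$ and $\mu+se^\mu\ge0$, so $se$ is feasible in (8). By (4) and (6),

$$-\pi\le\mathcal M(se)\le-s\gamma-\tfrac s2\|e\|_H^2+s^2L^2\|e\|_H^2+(\delta^2+\beta)\Delta^2\le-s\gamma+(\delta^2+\beta)\Delta^2 .$$

Thus $s\gamma\le T\Delta^2$. The two possible values of $s$ give $\gamma\le2L^2T\Delta^2$ or $\gamma\le T^2\Delta^2/\sigma^2$. $\square$

**Theorem 1** *Suppose that Assumptions 1 hold and $0<\gamma_0\le U_0$. Algorithm 1 has the following properties, whichever multipliers or certificates the solver returns.*

i) *For every choice of the parameters, $(d_k,\lambda_k,\mu_k)$ converges R-linearly to a primal-dual solution of (1).*

ii) *For $0<\varepsilon\le\gamma_0/2$, the bound $\gamma_k\le\varepsilon$ holds after*

$$O\Big(\Gamma\log\frac{\gamma_0}{\varepsilon}+\Big|\log\frac{\beta\Delta_0^2}{\gamma_0}\Big|\Big)$$

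*hot-starts. If $\theta=\frac12$, $t=\kappa$, and $\beta\ge\delta^2$, then $\Gamma=O\big((1+\zeta)^4\kappa+(1+\zeta)^2\beta/\sigma^2\big)$.*

iii) *Let $0<\varrho\le10^{-4}$ and $\sqrt{\kappa-1}+\zeta+\delta/\sigma\le\varrho$. Choose $t=\kappa$, $\theta=5\varrho^{1/4}$, $\beta=\theta^2\sigma^2/8$, and $\Delta_0\ge\sqrt{\gamma_0}/\sigma$. Then every subproblem is feasible, and $\gamma_k\le\sigma^2\Delta_0^2\theta^{2k}$ for all $k$.*

**Proof.** To *ii)*: An expanding iteration requires $c_1\Delta_k^2\le\gamma_0$. So there is a first shrinking iteration $k_0$, and with $E_0=\max\{c_1\Delta_0^2,\gamma_0\}$,

$$k_0\le1+\log_4\frac{E_0}{c_1\Delta_0^2},\qquad c_1\Delta_{k_0}^2\le4E_0 .$$

For all $k>k_0$ we have

$$\gamma_k\le c_2\Delta_k^2/\theta^2 .\tag{11}$$

Indeed, Lemma 3 gives (11) after each shrinking iteration, and an expanding iteration preserves it. Hence each expanding iteration after $k_0$ multiplies the gap by at most $1-1/\Gamma$.

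Suppose that $i$ of the iterations $k_0,\dots,k-1$ are expanding and $j$ are shrinking. Then

$$\gamma_k\le\gamma_0\exp(-i/\Gamma)\qquad\text{and}\qquad\gamma_k\le4\Gamma E_0\,4^{\,i-j}.$$

At least one of $i$ and $j-i$ is at least $(k-k_0)/3$. Therefore $\gamma_k\le\varepsilon$ once

$$k\ge k_0+3\max\{\Gamma\log(\gamma_0/\varepsilon),\ \log_4(4\Gamma E_0/\varepsilon)\}.$$

Since $1\le\beta/c_1\le\Gamma$, this is the stated count. For the special parameters, $T\le69\beta$ and $c_1\ge\beta/(16K^2)$. Thus $\Gamma=O(K^2(L^2+\beta/\sigma^2))$, and Lemma 1 applies.

To *i)*: By ii), $\gamma_k\to0$ R-linearly. By (3), $d_k\to d_*$ and $Gw_k\to Gd_*$ R-linearly. Lemma 3 gives $\Delta_{k+1}\le\max\{\Delta_k/2,\,2\sqrt{\gamma_k/c_1}\}$, so $\Delta_k\to0$ R-linearly as well.

Let $k>k_0$. If $p$ is a minimizer with $\|p^\mu\|_{\rm av}\le4\Delta_k$, then $\|\mu_{k+1}-\mu_k\|_{\rm av}\le4\Delta_k$. Otherwise, (10) or the ray inequality gives $S\ge\beta\Delta_k\|p^\mu\|_{\rm av}/2$. The exact line search gains at least $\alpha_kS/2$, and the gain cannot exceed $\gamma_k$. With (11),

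$$\|\mu_{k+1}-\mu_k\|_{\rm av}\le\frac{4\gamma_k}{\beta\Delta_k}\le\frac{4c_2}{\beta\theta^2}\Delta_k .$$

Hence $\mu_k$ converges R-linearly. So does $\lambda_k$, because $A^T\lambda_k=\mu_k-g-Gw_k-\widetilde Wd_k$ and $A$ has full row rank. The limit satisfies $\mu\ge0$ and $\gamma_D=0$, so it is optimal.

To *iii)*: We show by induction that $\gamma_k\le U:=\sigma^2\Delta_k^2$ and that iteration $k$ is shrinking. Omit the index $k$ and assume $\gamma\le U$. The choice of parameters gives

$$\beta\Delta^2=\theta^2U/8,\qquad\delta\Delta\le\theta^4\sqrt U/625,\qquad K\le L\le1+2\varrho\le1+\theta^2/32 .$$

The vector $e$ from (4) satisfies $\|e^\mu\|_\infty\le\Delta$, so it is feasible in (8). It also satisfies $\delta\|e\|_H\le\beta\Delta/2$.

Let $p$ be feasible in (8). Since $\nabla\Psi(y)=(0,0,d_*-\ell)-He$ and $p^\mu\ge-\mu$,

$$\nabla\Psi(y)^Tp\ge-(d_*-\ell)^T\mu-\|e\|_H\|p\|_H .$$

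Now use (6), (9), (3), and $K\|e\|_H\|p\|_{\widetilde H}\le\frac12K^2\|e\|_H^2+\frac12\|p\|_{\widetilde H}^2$. This gives

$$\mathcal M(p)\ge-K^2\gamma-2\beta\Delta^2+\tfrac12\beta\Delta\|p^\mu\|_{\rm av}\ge-2U+\tfrac12\beta\Delta\|p^\mu\|_{\rm av}.\tag{12}$$

Thus (8) is bounded below, so (7) is feasible. Moreover $\pi\le2U=16\beta\Delta^2/\theta^2$, so the iteration is shrinking.

Let $p$ now be the minimizer. Comparison with the feasible point $0$ gives $\mathcal M(p)+\frac12\|p\|_{\widetilde H}^2\le0$. Together with (12), this yields $\|p\|_{\widetilde H}\le2\sqrt U$ and $\|p^\mu\|_{\rm av}\le32\Delta/\theta^2$. By (6),

$$\|p\|_H\le\|p\|_{\widetilde H}+\theta^2\sqrt U/8,\qquad\|e\|_{\widetilde H}\le\|e\|_H+\theta^2\sqrt U/8 .$$

Therefore $\frac12(\|p\|_H^2-\|p\|_{\widetilde H}^2)$ and $\frac12(\|e\|_{\widetilde H}^2-\|e\|_H^2)$ are both at most $\theta^2U/3$. Using $\operatorname{av}(p^\mu)\ge-\Delta$, $\mathcal M(p)\le\mathcal M(e)$, and (4), we obtain

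$$\gamma(y+p)\le\gamma+\mathcal M(e)+\beta\Delta^2+\tfrac13\theta^2U\le2\beta\Delta^2+\tfrac23\theta^2U\le\theta^2U .$$

The line search does at least as well as the unit step, which completes the induction. $\square$

Parts ii) and iii) remain valid if further steps are inserted that keep $\mu\ge0$ and do not increase $\Psi$. For example, a point proposed by the Krylov iteration of [9] may be accepted whenever it passes this test.

## 4 Acceleration

The bound in Theorem 1 ii) is linear in $\kappa$. To obtain $\sqrt\kappa$, we run an accelerated gradient method with $\mu$ confined to a simplex that contains an optimal $\mu_*$. QP (2) cannot impose the sum constraint of this simplex, so $\eta$ is doubled until the constraint holds. We show that the doubling costs only a constant number of hot-starts per step on average.

In this section $t=\kappa$, and valid values of $\kappa,\zeta,\delta,\sigma$, and $U_0$ are assumed to be known. Put

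$$J=\lceil16KL+5000\,\delta^2/\sigma^2\rceil .$$

**Algorithm 2** (one accelerated stage)

Given: $y=(w,\lambda,\mu)$ with $\mu\ge0$, and $U\in(0,U_0]$ with $\gamma(y)\le U$. Set

$$\Delta=\sqrt U/\sigma,\qquad b=\max\{\mu-\Delta\mathbf 1,0\},\qquad r(z)=\operatorname{av}(z^\mu-b),\qquad\eta_0=\frac U{24\Delta},\qquad x_0=z_0=y .$$

For $j=1,\dots,J$:

1. Set $\alpha_j=2/(j+1)$ and $v_j=(1-\alpha_j)x_{j-1}+\alpha_jz_{j-1}$. Define
$$h_j(z)=\nabla\Psi(v_j)^T(z-z_{j-1})+\alpha_jK^2\|z-z_{j-1}\|_{\widetilde H}^2 .$$
2. For $\eta=\eta_0,2\eta_0,4\eta_0,\dots$, minimize $h_j+\eta r$ over $z^\mu\ge b$. Stop at the first value $\eta_j$ that yields a minimizer $\hat z$ with $r(\hat z)\le6\Delta$.
3. If $\eta_j=\eta_0$, set $z_j=\hat z$. Otherwise, the trial with $\eta_j/2$ gave a minimizer $z'$ with $r(z')>6\Delta$ or a ray $p$. Let $z_j$ be the point with $r(z_j)=6\Delta$ on the segment $[\hat z,z']$ or on the half-line $\hat z+\mathbb R_+p$, respectively.
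4. Set $x_j=(1-\alpha_j)x_{j-1}+\alpha_jz_j$.

Return $x_J$.

Each trial in Step 2 is one hot-start. Indeed, the substitution $p=2\alpha_jK^2(z-z_{j-1})$ turns it into (8) at the point $v_j$, with $u=2\alpha_jK^2(z_{j-1}^\mu-b)\ge0$.

**Theorem 2** *Suppose that Assumptions 1 hold and that the constants used by Algorithm 2 are valid. Then Algorithm 2 makes at most $6J$ hot-starts and returns a point with $x_J^\mu\ge0$ and $\gamma(x_J)\le U/2$.*

*Consequently, from any $y_0$ with $\mu_0\ge0$ and $\gamma(y_0)\le U_0$, and for $0<\varepsilon\le U_0/2$, repeated stages produce a point $y$ with $\frac12\|d(y)-d_*\|_{\widetilde W}^2\le\gamma(y)\le\varepsilon$ using*

$$O\Big(\Big((1+\zeta)^2\sqrt\kappa+\frac{\delta^2}{\sigma^2}\Big)\log\frac{U_0}{\varepsilon}\Big)$$

*hot-starts, solves with $\widetilde W$, and products with $W$, $A$, and $A^T$.*

**Proof.** Choose $y_*$ as in (4). Then $\mu_*\ge b$ and $r(y_*)\le2\Delta$. Also $r(z_0)\le\Delta$.

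*Step 2 terminates.* On the set $\{z:z^\mu\ge b,\ r(z)\le6\Delta\}$, the component $z^\mu$ is bounded. The function $h_j$ is strictly convex in $z^\lambda$, and its $w$-part is bounded below. So $h_j$ has a finite infimum $\underline h$ on this set.

If the trial with $\eta$ fails, move from $y_*$ toward the minimizer, or along the ray, until $r=6\Delta$. The value of $h_j+\eta r$ at the point reached is at most its value at $y_*$. Hence $4\Delta\eta\le h_j(y_*)-\underline h$, and only finitely many trials fail.

*An inequality for $z_j$.* Put $F(z)=h_j(z)+\alpha_jK^2\|y_*-z\|_{\widetilde H}^2$. A minimizer $z$ for the value $\eta$ satisfies

$$F(z)+\eta r(z)\le h_j(y_*)+\eta r(y_*)\le h_j(y_*)+2\Delta\eta .$$

If $\eta_j=\eta_0$, this gives $F(z_j)\le h_j(y_*)+2\Delta\eta_0$.

If $\eta_j>\eta_0$, consider the convex function $F+\frac12\eta_jr$. It is at most $h_j(y_*)+2\Delta\eta_j$ at $\hat z$. The same bound holds at $z'$, and in the case of a ray the function decreases along $p$. The bound therefore holds at $z_j$, where $r=6\Delta$. This gives $F(z_j)\le h_j(y_*)-\Delta\eta_j$. In both cases,

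$$F(z_j)\le h_j(y_*)+3\Delta\eta_0-\Delta\eta_j .\tag{13}$$

*Reduction of the gap.* We have $x_j-v_j=\alpha_j(z_j-z_{j-1})$ and $\|z_j^\mu-z_{j-1}^\mu\|_{\rm av}\le r(z_j)+r(z_{j-1})\le12\Delta$. Expand $\Psi$ about $v_j$, and use (6) and convexity:

$$\Psi(x_j)\le(1-\alpha_j)\Psi(x_{j-1})+\alpha_j\big[\Psi(v_j)+\nabla\Psi(v_j)^T(z_{j-1}-v_j)+h_j(z_j)\big]+144\alpha_j^2\delta^2\Delta^2 .$$

Insert (13) and $\Psi(v_j)+\nabla\Psi(v_j)^T(y_*-v_j)\le\Psi(y_*)$. With $D_j=\|y_*-z_j\|_{\widetilde H}^2$, this yields

$$\frac{\gamma(x_j)}{\alpha_j^2}+\frac{\Delta\eta_j}{\alpha_j}\le\frac{1-\alpha_j}{\alpha_j^2}\gamma(x_{j-1})+K^2(D_{j-1}-D_j)+144\delta^2\Delta^2+\frac{3\Delta\eta_0}{\alpha_j}.$$

All $x_j$ satisfy $x_j^\mu\ge b\ge0$, so their gaps are nonnegative. Moreover $\alpha_1=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$ for $j\ge2$.

Put $\chi=\delta^2/\sigma^2$. By (4) and (6), $D_0\le(4L^2+2\chi)U$. Summation over $j$, with $\sum_j1/\alpha_j\le(J+1)^2/2$, gives

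$$\frac{(J+1)^2}4\gamma(x_J)+\frac\Delta2\sum_{j=1}^Jj\eta_j\le\big(4K^2L^2+2K^2\chi+144J\chi\big)U+\frac{(J+1)^2U}{16}\le\frac{(J+1)^2U}8 .\tag{14}$$

The last step uses $K^2\le KL\le J/16$ and $\chi\le J/5000$. Hence $\gamma(x_J)\le U/2$.

*Number of hot-starts.* Since $U=24\Delta\eta_0$ and $J\ge16$, inequality (14) also gives $\sum_jj\eta_j/\eta_0\le6(J+1)^2\le7J^2$. By concavity of the logarithm and $J!\ge(J/\mathrm e)^J$, the number of trials is

$$\sum_{j=1}^J\Big(1+\log_2\frac{j\eta_j}{J\eta_0}+\log_2\frac Jj\Big)\le J(1+\log_27+\log_2\mathrm e)\le6J .$$

Each trial needs $O(1)$ products and solves with $\widetilde W$. Finally, $KL=O((1+\zeta)^2\sqrt\kappa)$ by Lemma 1, and $\lceil\log_2(U_0/\varepsilon)\rceil$ stages suffice. $\square$

## 5 Examples

### 5.1 Breakdown of Unmodified Refinement

Let $n=2$, $W=\widetilde W=I$, $g=\ell=0$, and $c=0$. For $\epsilon>0$, let $A=(1,\epsilon)$ and $\widetilde A=(1,0)$. The solution is $d_*=0$.

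At an iterate $d$, the refinement QP of [9] requires the first component of the next iterate to be nonnegative and equal to $-\epsilon d^{(2)}$. It is therefore infeasible whenever $d^{(2)}>0$. Both algorithms of [9] break down at points arbitrarily close to the solution, however small $\epsilon$ is.

Here $\gamma_D=\frac12\|A^T\lambda-\mu\|_2^2$ and $M_*=\{A^T\lambda:\lambda\ge0\}$. Comparing $\mu\ge0$ with $A^T\max\{\lambda,0\}$ shows that $\sigma=1/\sqrt2$ is valid. Also $\kappa=1$ and $\zeta,\delta=O(\epsilon)$. For small $\epsilon$, Theorem 1 iii) therefore gives feasible subproblems and a contraction factor $\theta=O(\epsilon^{1/4})$ from every starting point.

### 5.2 A Lower Bound

The following is the classical construction of Nemirovsky [12], written for the present setting.

**Proposition 1** *Let $\kappa>1$, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $N\ge1$, and $n\ge3N+4$. Let $\widetilde W=I$, $A=\widetilde A=(0,\dots,0,1)$, $c=0$, and $\ell=-n\mathbf 1$. Consider a deterministic method that accesses $W$ through $N$ products and may compute freely with all other data. Then there are $g\ne0$ and $I\preceq W\preceq\kappa I$ for which its output $\hat d$ satisfies*

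$$\|\hat d-d_*\|_2\ge q^{N+1}\|d_*\|_2/\sqrt2 .$$

**Proof.** Let $B$ be the tridiagonal matrix of order $2N+2$ with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-q)$. Then $0\preceq B\preceq4I$. Let $V$ have orthonormal columns $v_1,\dots,v_{2N+2}$ in the null space of $A$, and put

$$W=I+\tfrac{\kappa-1}4VBV^T,\qquad g=-\tfrac{\kappa-1}4v_1 .$$

Since $q+1/q=2+4/(\kappa-1)$, the solution is $d_*=\sum_iq^iv_i$, and the bounds are inactive.

Fix $v_1$. After the $j$-th query is posed, choose $v_{j+1}$ orthogonal to all queries so far. At the end, choose the remaining columns orthogonal to all queries and to $\hat d$. The dimension permits these choices. The $j$-th answer involves only $v_1,\dots,v_{j+1}$, so the answers are consistent with the final $W$. Hence

$$\|\hat d-d_*\|_2^2\ge\sum_{i=N+2}^{2N+2}q^{2i}\ge\tfrac12q^{2N+2}\|d_*\|_2^2 .\qquad\square$$

In these instances $\zeta=\delta=0$ and $\gamma(0)\le\kappa^2\|d_*\|_2^2/2$. The quantity $\log(1/q)$ has order $\kappa^{-1/2}$ for $\kappa\ge2$, and order $\log(1/\varrho)$ for $\kappa=1+\varrho^2$ with $\varrho\le10^{-4}$.

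As $\varepsilon\to0$, and in the worst case over the dimension, two of our counts of products are therefore optimal up to a constant factor among deterministic methods:

- the count of Theorem 2, when $\kappa\ge2$, $\zeta=O(1)$, and $\delta^2=O(\sigma^2\sqrt\kappa)$;
- the count $O(\log(1/\varepsilon)/\log(1/\varrho))$ implied by Theorem 1 iii).

## 6 Conclusions

Under Assumptions 1, sequential hot-starts can be made globally and linearly convergent with a black-box solver and unchanged reference matrices. Strict complementarity, linear independence of the active constraints, feasibility of the subproblems, and a good starting point are all unnecessary. Assumption 1 iii) is natural for dual active-set solvers such as [4], which detect infeasibility through an unbounded dual step.

The results have limits. The primal iterates become feasible only in the limit. The bounds count hot-starts and products rather than pivots inside the solver, and no numerical experiments are reported. The term $\delta^2/\sigma^2$ is not shown to be optimal. In particular, it remains open whether the factor $n$ that $\delta$ can contain is necessary when the reference QP may not be regularized.
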